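# Sharp adaptive testing of linearity under irregular designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test the linearity of a regression function against Sobolev alternatives of unknown smoothness and radius. We find the adaptive separation radius for every design that does not concentrate asymptotically on finitely many points. The usual $\log\log n$ in the cost of adaptation is replaced by an explicit function of the design, which can have any order between $1$ and $\log\log n$. When it diverges we obtain the exact constant, which depends on the errors only through their Fisher information. One test attains these bounds. It needs no moment assumption and keeps its level for every sample size, design and error law.

**AMS Subject Classification.** 62G10; Secondary 62G08, 62G20.

**Keywords and phrases:** adaptive test, exact constant, Fisher information, irregular design, linear hypothesis, permutation test.

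## 1. Introduction

Consider observations

$$Y_i=f(X_i)+\xi_i,\qquad i=1,\dots,n, \tag{1.1}$$

with deterministic points $X_i\in[0,1]$, which may depend on $n$ and may coincide, and i.i.d. errors with an unknown law $P$. The null hypothesis says that $f$ is linear. Departures from it are measured by

$$\Delta_n^2(f)=\min_{a,b}\frac1n\sum_{i=1}^n\bigl(f(X_i)-a-bX_i\bigr)^2 .$$

We ask how large $\Delta_n(f)$ must be for reliable detection when $f$ lies in a Sobolev ball whose smoothness $s$ and radius $L$ are unknown.

Spokoiny (1999) constructed a Haar test that detects distances of order $(\sqrt{\log\log n}/n)^{2s/(4s+1)}$. That result requires six moments of the errors, a design that is nearly uniform at all relevant scales, and a bound on $f''$. The constant is unspecified, and for non-Gaussian errors the level is asymptotic. Optimality is argued for the equidistant design, from the white noise lower bound of Spokoiny (1996).

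Horowitz and Spokoiny (2001), Guerre and Lavergne (2005) and Gayraud and Pouet (2005) obtained this adaptive rate in other regression settings. For Gaussian errors, Baraud, Huet and Laurent (2003) gave tests with finite-sample level under any design, with power bounds up to constants.

Exact constants are known in Gaussian white noise. Ermakov (1990) treated a known ellipsoid, and Ingster and Suslina (2003, Chapter 7) and Ji and Nussbaum (2017) treated adaptation. Ingster and Sapatinas (2009) found non-adaptive constants for Gaussian regression with uniform random design.

For non-Gaussian errors, Fisher information appears in the sup-norm bounds of Rohde (2008), and Inglot and Ledwina (2006) use estimated efficient scores to test a linear model. Lei and Bickel (2021) and Guan (2024) give finite-sample permutation tests for regression coefficients.

This paper determines the adaptive radius for the design at hand. For $s$ ranging over $[s_1,s_2]$, its square is

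$$\inf_{\lambda>0}\Bigl\{\lambda L^2+\frac{2\sqrt{\ell_nN_s(\lambda)}}{n\,I(P)}\Bigr\},\qquad \ell_n=\log\log(16\,\Gamma_n). \tag{1.2}$$

Here $I(P)$ is the Fisher information for location and $N_s(\lambda)$ is an effective dimension computed from the design. The quantity $\Gamma_n$ is, up to constants, the ratio of the squared non-adaptive radii at $s_1$ and $s_2$. The design may have gaps, replications, clusters or a singular limit. If $\Gamma_n\to\infty$, then (1.2) is exact up to a factor $1+o(1)$. If $\Gamma_n$ is bounded, (1.2) gives the order, and adaptation causes no loss in rate.

In particular, the Sobolev rate of Spokoiny (1999, Theorem 3.3 and Corollary 3.1) holds without the moment, design regularity and second-derivative conditions imposed there, and with finite-sample level.

Section 2 defines the test, Section 3 states the results and Section 4 proves them. The Appendix bounds the quantiles of permuted quadratic forms.

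## 2. Testing procedure

Fix a level $\alpha\in(0,1)$ and a range $1/2<s_1<s_2<\infty$, and put $r=\lceil s_2\rceil$. A function is identified with the vector of its values at the design points. We write $|f|$ for the Euclidean norm, $\|f\|_n^2=|f|^2/n$, and $\bar f$ for the mean of the coordinates. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

### 2.1. Preliminaries

For $s\in[s_1,s_2]$, let $H_s$ be the space of real functions $h(x)=\sum_{k\ne0}\theta_ke^{2\pi\mathrm ikx}$ with

$$\|h\|_{(s)}^2=\sum_{k\neq0}|2\pi k|^{2s}|\theta_k|^2<\infty .$$

These norms increase with $s$. By the Cauchy–Schwarz inequality there are $\gamma\in(0,1)$ and $C$, depending only on $s_1$, such that

$$\|h\|_\infty\le C\|h\|_{(s)},\qquad |h(x)-h(y)|\le C|x-y|^\gamma\|h\|_{(s)}. \tag{2.1}$$

Our smoothness classes are

$$\mathcal F(s,L)=\{q+h:\ q\text{ is a polynomial of degree}\le r,\ \|h\|_{(s)}\le L\}.$$

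The polynomial removes the periodicity restriction, as in Eubank and Speckman (1990). For integer $s$, expanding $f^{(s)}$ in a Fourier series and integrating $s$ times shows that $\mathcal F(s,L)$ contains every $f$ with $\int_0^1|f^{(s)}|^2\le L^2$.

Let $\mathcal E:H_s\to\mathbb R^n$ map $h$ to $n^{-1/2}(h(X_i))_{i\le n}$. The matrix $G_s=\mathcal E\mathcal E^*$ has entries

$$(G_s)_{ij}=\frac1n\sum_{k\ne0}|2\pi k|^{-2s}e^{2\pi\mathrm ik(X_i-X_j)}. \tag{2.2}$$

Its eigenvalues $t_1(s)\ge t_2(s)\ge\dots$ are the min-max values of $\|h\|_n^2/\|h\|_{(s)}^2$, as in the spline construction of Demmler and Reinsch (1975). We use Ermakov's weights $w_\lambda(t)=(1-\lambda/t)_+$, with $w_\lambda(0)=0$, and set

$$N_s(\lambda)=\sum_kw_\lambda(t_k(s))^2,\qquad R_s(\beta,\ell)=\inf_{\lambda>0}\bigl\{n\beta\lambda+2\sqrt{\ell N_s(\lambda)}\bigr\}.$$

The eigenvalues are continuous and non-increasing in $s$, and the rank of $G_s$ does not depend on $s$. Multiplying all eigenvalues by $c\ge1$ multiplies $R_s$ by at most $c$. Hence $R_s$ is continuous and non-increasing in $s$. Define

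$$\Gamma_n=\frac{R_{s_1}(1,1)}{R_{s_2}(1,1)},\qquad \ell_n=\log\log(16\,\Gamma_n)\ge 1,\qquad R_s(\beta)=R_s(\beta,\ell_n),$$

and, for $0<J<\infty$,

$$\rho_n^2(s,L,J)=\frac{R_s(JL^2)}{nJ}.$$

For $J=I(P)$ this is (1.2). We shall use the comparison

$$\min(\beta,1)\,R_s(1,1)\le R_s(\beta)\le\max(\beta,\sqrt{\ell_n})\,R_s(1,1). \tag{2.3}$$

For an arbitrary law $P$ put

$$I(P)=\sup_{\psi\in C_c^1(\mathbb R)}\int(2\psi'-\psi^2)\,dP\in(0,\infty]. \tag{2.4}$$

This equals $\int p'^2/p$ if $P$ has an absolutely continuous density $p$, and is infinite otherwise (Huber, 1981, Section 4.4). Fix a countable set $\Psi\subset C_c^\infty(\mathbb R)$ that is dense in $C_c^1(\mathbb R)$ for the norm $\|\psi\|_\infty+\|\psi'\|_\infty$. The supremum in (2.4) may be restricted to $\Psi$.

### 2.2. Test statistics

Let $\Pi$ and $\Pi_0$ be the orthogonal projectors in $\mathbb R^n$ onto the polynomials of degree at most $r$ and onto the constants. Define the filter

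$$Q(s,\lambda)=\Pi-\Pi_0+w_\lambda\bigl((1-\Pi)G_s(1-\Pi)\bigr).$$

Enumerate as $(\psi_k,\beta_k,\eta_k)$, $k\ge1$, all triples with $\psi\in\Psi$, rational $\beta>0$ and rational $\eta\in(0,1)$. For $1\le k,m\le n$ make the following choices.

- $s_{km}$ is the smallest $s\in[s_1,s_2]$ with $R_s(\beta_k)\le(1+\eta_k)^mR_{s_2}(\beta_k)$.
- $\lambda_{km}$ is the smallest minimizer of $n\beta_k\lambda+2\sqrt{\ell_nN_{s_{km}}(\lambda)}$ subject to $n\beta_k\lambda\ge\eta_kR_{s_{km}}(\beta_k)$.
- $A_{km}$ is $Q(s_{km},\lambda_{km})$ with its diagonal replaced by zeros.

For a trial slope $b$, let $\operatorname{med}(b)$ be the $\lceil n/2\rceil$-th smallest of the residuals $Y_i-bX_i$. The statistics are

$$T_{km}(b)=z^\top A_{km}z,\qquad z=(1-\Pi_0)\bigl(\psi_k(Y_i-bX_i-\operatorname{med}(b))\bigr)_{i\le n}.$$

### 2.3. Critical values

Let $p_{km}(b)$ be the proportion of permutations $\pi$ with $z_\pi^\top A_{km}z_\pi\ge T_{km}(b)$, where $z_\pi=(z_{\pi(i)})_{i\le n}$. The individual levels are

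$$\alpha_{km}=\frac{\alpha}{2^{k+1}}\Bigl(\frac1{\log_2(m+1)}-\frac1{\log_2(m+2)}\Bigr).$$

They sum to at most $\alpha/2$.

Bounded scores may miss large departures, so we add a screening step. At level $j$, divide $[0,1]$ into $2^j$ dyadic cells. Let $n_U$ be the number of design points in a cell $U$. Let $\hat F_{U,b}$ and $\hat F_b$ be the empirical distribution functions of the residuals in $U$ and of all residuals. The slope $b$ *passes the screen* if

$$n_U\|\hat F_{U,b}-\hat F_b\|_\infty^2\le 8\cdot4^j/\alpha \tag{2.5}$$

for every cell with $n_U\ge1$ at every level $1\le j\le\log_2n$.

A slope is *retained* if it passes the screen and $p_{km}(b)>\alpha_{km}$ for all $k,m$. The test is

$$\phi^*=\mathbf 1\{\text{no }b\in\mathbb R\text{ is retained}\}.$$

Its acceptance region is a projection of a Borel set, hence universally measurable. Removing a nuisance parameter in this way is classical; compare Berger and Boos (1994). The test uses neither $L$ nor $P$.

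## 3. Main results

### 3.1. Behavior under the null

**Theorem 3.1.** *For every $n$, every design, every error law and every linear $f$, we have $\mathbf P_f(\phi^*=1)\le\alpha$.*

### 3.2. Power against smooth alternatives

Let $\mu_n=n^{-1}\sum_i\delta_{X_i}$. Our only design assumption is the following.

**(N)** No subsequence of $(\mu_n)$ converges weakly to a measure with finite support.

For a fixed $L>0$, consider the alternatives

$$\mathcal A_n(c,J)=\bigcup_{s\in[s_1,s_2]}\bigl\{f\in\mathcal F(s,L):\ \Delta_n^2(f)\ge c\,\rho_n^2(s,L,J)\bigr\}.$$

**Theorem 3.2.** *Assume (N). Let the errors have law $P_n$, where $P_n$ converges weakly to an arbitrary law $P$, and let $J\le I(P)$ be positive and finite. If $\liminf c_n>1$ and $c_n\sqrt{\ell_n}\to\infty$, then*

$$\sup_{f\in\mathcal A_n(c_n,J)}\mathbf P_f(\phi^*=0)\to0 .$$

When $\Gamma_n\to\infty$, one may take $c_n=1+\epsilon$ for any $\epsilon>0$. In all cases one may take any $c_n\to\infty$. By passing to subsequences, the convergence is uniform over weakly compact sets of laws with information at least $J$. The centered laws with variance at most $1/J$ form such a set.

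### 3.3. Optimality

Call $P$ *regular* if it has a positive density $p$ such that $\log p$ has bounded second and third derivatives. Normal, logistic, Student and Cauchy laws are regular.

**Theorem 3.3.** *Assume (N) and $I=I(P)<\infty$. Suppose that either*

*(a) $\Gamma_n\to\infty$ and $\limsup c_n<1$, or*

*(b) $\Gamma_n$ is bounded and $c_n\to0$.*

*Then there are laws $P_n$, converging to $P$ in total variation, such that with errors from $P_n$*

$$\inf_\phi\Bigl\{\mathbf P_0(\phi=1)+\sup_{f\in\mathcal A_n(c_n,I)}\mathbf P_f(\phi=0)\Bigr\}\to1 .$$

*The infimum is over all tests, which may depend on $L$ and $P_n$. If $P$ is regular, one can take $P_n=P$.*

Thus, when $\Gamma_n\to\infty$, the radius $\rho_n(s,L,I(P))$ is the exact adaptive boundary. For a regular law this is so even if the law is known. For any other law with finite information it is so in the local minimax sense.

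### 3.4. Consequences for particular designs

**Corollary 3.1.** *Assume (N), let $P$ be any error law, and let $J\le I(P)$ be positive and finite. There is $C=C(s_1,s_2)$ such that the power of $\phi^*$ tends to one uniformly over $s\in[s_1,s_2]$ and $f\in\mathcal F(s,L)$ with*

$$\Delta_n^2(f)\ge CL^{2/(4s+1)}\Bigl(\frac{\sqrt{\log\log n}}{nJ}\Bigr)^{4s/(4s+1)}.$$

In the next statement, hats denote Fourier coefficients.

**Corollary 3.2.** *Let $g\in L_2[0,1]$ be a probability density and suppose that*

$$\sum_{|j|\le n^{2/3}}|\hat\mu_n(j)-\hat g(j)|^2\to0. \tag{3.1}$$

*This holds for the equidistant design with $g=1$, and almost surely for an i.i.d. design with density $g$. Then (N) holds, $\ell_n\sim\log\log n$, and, uniformly in $s$,*

$$\rho_n^2(s,L,J)\sim(4s+1)L^{\frac2{4s+1}}\left(\frac{2\log\log n\,\int_0^1g^{1/(2s)}}{\pi(2s+1)(4s+1)\,n^2J^2}\right)^{\frac{2s}{4s+1}}. \tag{3.2}$$

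**Remark 3.1.** For $g=1$ and normal errors, (3.2) is the white noise constant of Ingster and Suslina. For other errors with variance $\sigma^2$, the gain over that constant amounts to multiplying the sample size by $\sigma^2I(P)\ge1$. This factor is $2$ for Laplace and for Student $t_3$ errors. If $I(P)=\infty$, as for uniform or discrete errors, $J$ may be taken arbitrarily large.

**Corollary 3.3.** *Let the observations be divided as evenly as possible among the sites $j/K$, $j=1,\dots,K$, where $K=K_n\to\infty$ and $K\le n$. Then (N) holds and, for fixed $L$ and $J$,*

$$\Gamma_n^2\asymp\frac{\min(K,n^{2/(4s_1+1)})}{\min(K,n^{2/(4s_2+1)})},\qquad \rho_n^2\asymp\min\Bigl\{\frac{\sqrt{\ell_nK}}n,\Bigl(\frac{\sqrt{\ell_n}}n\Bigr)^{4s/(4s+1)}\Bigr\}.$$

**Remark 3.2.** In this example, adaptation costs nothing in rate if $K=O(n^{2/(4s_2+1)})$. If $K\sim a_nn^{2/(4s_2+1)}$ with $a_n\to\infty$, then $\ell_n\sim\log\log a_n$. So all intermediate costs occur. For instance, $a_n=\log n$ gives $\ell_n\sim\log\log\log n$.

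**Remark 3.3.** The power statements are asymptotic and concern a fixed radius $L$. The test involves a search over $b$ and is computationally heavier than the Haar test.

## 4. Proofs

Constants $c,C$ may depend on the fixed quantities in a statement, but not on $n$, $s$, $f$ or $b$. Except in Section 4.1, $n$ is taken sufficiently large.

### 4.1. Proof of Theorem 3.1

The empirical distribution function $\hat F$ of $m$ i.i.d. variables with distribution function $F$ satisfies $\mathbf P(m\|\hat F-F\|_\infty^2>t)\le2e^{-2t}$ (Massart, 1990). Hence

$$\mathbf E\,m\|\hat F-F\|_\infty^2\le1. \tag{4.1}$$

At the true slope the residuals are i.i.d., so the left side of (2.5) has mean at most $4$. The screen therefore fails with probability at most $\sum_{j\ge1}2^j\alpha4^{-j}/2=\alpha/2$.

Each vector $z$ is exchangeable at this slope, so $\mathbf P(p_{km}\le\alpha_{km})\le\alpha_{km}$. Thus the true slope is retained with probability at least $1-\alpha$. □

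### 4.2. Properties of the spectrum and the filters

**Lemma 4.1.** *(i) For every design, $N_s(\lambda)\le C\lambda^{-1/(2s)}$ with $C=C(s_1,s_2)$.*

*(ii) Under (N), $\|q\|_n\ge c\|q\|_\infty$ for all polynomials of degree at most $r$. Moreover, $\ell_n\le\log\log n$, and $R_{s_2}(\beta)/\sqrt{\ell_n}\to\infty$ for each $\beta>0$.*

*Proof.* (i) For $\lambda\le1$, split the series (2.2) at $|k|=m=\lceil\lambda^{-1/(2s)}\rceil$. The first part has rank at most $2m$. The second is nonnegative with trace at most $Cm^{1-2s}$. So at most $2m+Cm^{1-2s}/\lambda\le Cm$ eigenvalues exceed $\lambda$. For $\lambda>1$, use the bound $\operatorname{tr}G_s/\lambda$.

(ii) Every subsequence of $(\mu_n)$ has a further subsequence converging to some $\mu$ with infinite support. The monomials are linearly independent in $L_2(\mu)$. For every $k$ there are also $k$ elements of $H_{s_2}$ that are independent in $L_2(\mu)$. Convergence of the Gram matrices gives the polynomial inequality, and gives $\liminf_nt_k(s_2)>0$ for every $k$.

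Considering $\lambda>t_k/2$ and $\lambda\le t_k/2$ separately, we get

$$R_{s_2}(\beta,\ell)\ge\min\{n\beta t_k(s_2)/2,\ \sqrt{\ell k}\}.$$

So $R_{s_2}(1,1)\to\infty$, while $R_{s_1}(1,1)\le Cn^{1/3}$ by (i). This gives $\ell_n\le\log\log n$. The last claim follows from the same display, since $k$ is arbitrary. □

**Lemma 4.2.** *The matrix $Q=Q(s,\lambda)$ satisfies $0\le Q\le1$, $Q\mathbf 1=0$ and $\operatorname{tr}Q^2\le N_s(\lambda)+r$. For $d\in\mathcal F(s,L)$ with $\bar d=0$,*

$$d^\top Qd\ge|d|^2-n\lambda L^2. \tag{4.2}$$

*Under (N), $\max_iQ_{ii}\le C(1+\lambda^{-1})/n$.*

*Proof.* Put $\mathcal B=(1-\Pi)\mathcal E$, so that $Q=\Pi-\Pi_0+w_\lambda(\mathcal B\mathcal B^*)$. The last term acts on the range of $1-\Pi$, and the ordered eigenvalues of $\mathcal B\mathcal B^*$ do not exceed those of $G_s$. This proves the first three claims.

If $d=q+h$, then $(1-\Pi)d=\sqrt n\,\mathcal Bh$. Since $t(1-w_\lambda(t))\le\lambda$,

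$$|d|^2-d^\top Qd=n(\mathcal Bh)^\top\bigl(1-w_\lambda(\mathcal B\mathcal B^*)\bigr)\mathcal Bh\le n\lambda\|h\|_{(s)}^2 .$$

By Lemma 4.1, $\Pi_{ii}=\sup_qq(X_i)^2/|q|^2\le C/n$. Hence $|(\Pi h)_i|\le C\|h\|_\infty$, and (2.1) gives $(\mathcal B\mathcal B^*)_{ii}\le C/n$. It remains to use $w_\lambda(t)\le t/\lambda$. □

### 4.3. The screening step

We work under the assumptions of Theorem 3.2. Choose $B$ with $P_n[-B,B]\ge3/4$. Let $F_n$ be the distribution function of $P_n$, and $\hat F_U^\xi$ the empirical distribution function of the errors in a cell $U$. Fix $\vartheta>0$. By (4.1), the event

$$\Omega=\bigl\{n_U\|\hat F_U^\xi-F_n\|_\infty^2\le4^j/\vartheta\ \text{ for all nonempty cells of all levels }j\ge0\bigr\}$$

has probability at least $1-2\vartheta$.

**Lemma 4.3.** *Fix $\delta\in(0,1)$. On $\Omega$, the following holds for every $f\in\mathcal F(s_1,L)$ and every $b$ that passes the screen. If $d$ is $f-bx$ minus its design mean, then*

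$$\|d\|_\infty\le C,\qquad\#\{i:|d_i|>\delta\}\le C_{\delta,\vartheta},$$

*where $C$ does not depend on $\delta$ or $\vartheta$. Moreover, $Y_i-bX_i-\operatorname{med}(b)=\xi_i+d_i+a$ for some $a$ with $|a|\le B+1$.*

*Proof.* Write $d=q+h$ and put $\tau=\max(1,\|q-\bar q\|_\infty)$. By (2.1) and the equivalence of norms on polynomials, $|d(x)-d(y)|\le C\tau|x-y|^\gamma$. So there is a level $j=j(\delta)\ge 1$ on whose cells $d$ oscillates by at most $\delta\tau/8$. Let $U^*$ be its most populated cell, and fix $x^*\in U^*$.

Suppose that a nonempty cell $U$ contains a point $x$ with $d(x)>d(x^*)+\delta\tau/2$. Then $\inf_Ud-\sup_{U^*}d\ge\delta/4$, and hence

$$\|\hat F_{U^*,b}-\hat F_{U,b}\|_\infty\ge\sup_y\{\hat F_{U^*}^\xi(y+\delta/4)-\hat F_U^\xi(y)\}.$$

The choice of $B$ gives $\sup_y\{F_n(y+\delta/4)-F_n(y)\}\ge c_\delta>0$. Using (2.5), the event $\Omega$ and $n_{U^*}\ge n_U$, we obtain $c_\delta\le C_{\delta,\vartheta}\,n_U^{-1/2}$. The case $d(x)<d(x^*)-\delta\tau/2$ is symmetric.

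Thus all but $C_{\delta,\vartheta}$ of the $d_i$ lie within $\delta\tau/2$ of $d(x^*)$, and the others lie within $C\tau$ of it. Since $\bar d=0$, it follows that

$$\#\{i:|d_i|>2\delta\tau\}\le C_{\delta,\vartheta},\qquad\|d\|_n\le3\delta\tau. \tag{4.3}$$

Lemma 4.1 now gives $c\|q-\bar q\|_\infty\le3\delta\tau+\|h\|_\infty$. Applying this with $\delta=c/6$ yields $\tau\le C$, and so $\|d\|_\infty\le C$. The counting bound follows from (4.3) with $\delta$ rescaled.

Finally, on $\Omega$ a proportion at least $3/4-o(1)$ of the numbers $\xi_i+d_i$ lies in $[-B-1,B+1]$. So does their median. □

### 4.4. Proof of Theorem 3.2

It suffices to consider sequences $s=s_n$ and $f=f_n\in\mathcal F(s,L)$ with $\Delta^2:=\Delta_n^2(f)\ge c_n\rho_n^2(s,L,J)$. Lowering $J$ to $J'$ multiplies $\rho_n^2$ by at most $J/J'$. We may therefore assume that $J<I(P)$, that $\beta=JL^2$ is rational, and that $c_n\ge1+\epsilon$ for some $\epsilon>0$.

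The test is unchanged when a linear function is added to $f$, so we take $f$ orthogonal to $1$ and $x$ in $\mathbb R^n$. Put $R=R_s(\beta)$ and $d=d(b)=f-b(x-\bar x)$. Then

$$D=D(b):=|d|^2=n\Delta^2+nb^2\|x-\bar x\|_n^2\ge c_nR/J. \tag{4.4}$$

By Lemma 4.1, $R\to\infty$, $R\le Cn$ and $\|x-\bar x\|_n\ge c$. On $\Omega$, the pairs $(a,b)$ arising in Lemma 4.3 therefore lie in a fixed rectangle $\Theta=[-B-1,B+1]\times[-C,C]$.

*Step 1: the filter.* Choose a rational $\eta\in(0,1)$ with $(1+\eta)^4<1+\epsilon$. Let $m\ge1$ be the smallest integer with $R\le(1+\eta)^mR_{s_2}(\beta)$. Let $s',\lambda,Q,A$ be the objects of Section 2.2 for $(\beta,\eta,m)$; they do not depend on the score. Then $s'\le s$ and $R\le R_{s'}(\beta)\le(1+\eta)R$.

The constraint on $\lambda$ raises the minimum by at most $\eta R_{s'}(\beta)$. With $N=N_{s'}(\lambda)+r$, Lemma 4.1 thus gives

$$n\beta\lambda+2\sqrt{\ell_nN}\le(1+\eta)^3R. \tag{4.5}$$

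Since $c_n\sqrt{\ell_n}\to\infty$, we get $\sqrt N=o(n\Delta^2)$. Since $n\beta\lambda\ge\eta R$, Lemma 4.2 gives $\max_iQ_{ii}\to0$.

Also $m\le1+C\log(R/R_{s_2}(\beta))$. By (2.3), this implies

$$m\le C\log R,\qquad m\le Ce^{\ell_n}. \tag{4.6}$$

*Step 2: the score.* Fisher information is invariant under shifts. By (2.4), compactness of $[-B-1,B+1]$ and weak convergence, there are a finite set $\Psi_0\subset\Psi$ and $c_0>0$ with the following property. For every $|a|\le B+1$, some $\psi\in\Psi_0$ satisfies

$$2\kappa-\mathbf E\psi^2(\xi_1+a)\ge J+c_0,\qquad\text{where }\kappa=\mathbf E\psi'(\xi_1+a). \tag{4.7}$$

In particular, $J/2\le\kappa\le C$. Only finitely many indices $k$, independent of $n$, correspond to the triples $(\psi,\beta,\eta)$ with $\psi\in\Psi_0$.

*Step 3: the stochastic terms.* For $\psi\in\Psi_0$ and deterministic $(a,b)\in\Theta$, put

$$u_i=\mathbf E\psi(\xi_i+a+d_i)-\mathbf E\psi(\xi_i+a),\qquad e_i=\psi(\xi_i+a+d_i)-\mathbf E\psi(\xi_i+a+d_i).$$

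Let $\tilde A=(1-\Pi_0)A(1-\Pi_0)$. At the value of $a$ given by Lemma 4.3, the statistic equals $T=(u+e)^\top\tilde A(u+e)$. We have

$$\|\tilde A\|\le1,\qquad\|\tilde A\|_F^2\le N,\qquad\tilde A\ge Q-\max_iQ_{ii}.$$

Moreover $\tilde A_{ii}=2Q_{ii}/n-\operatorname{tr}Q/n^2$, so $\sum_i|\tilde A_{ii}|\le3$.

For a smooth function $V$ on $\Theta$,

$$\sup_\Theta|V|\le|V(0,0)|+\int|\partial_aV(a,0)|\,da+\int|\partial_bV(0,b)|\,db+\iint|\partial_a\partial_bV|\,da\,db. \tag{4.8}$$

The variables $e_i$ and their derivatives are bounded, centered and independent over $i$. An off-diagonal bilinear form in them with coefficients $\tilde A_{ij}$ has second moment at most $CN$. So (4.8) gives

$$\mathbf E\sup_\Theta|e^\top\tilde Ae|\le C\sqrt N=o(n\Delta^2).$$

Next take $V=u^\top\tilde Ae/D$. We have

$$|u|+|\partial_au|\le C\sqrt{\min(D,n)},\qquad|\partial_bu|+|\partial_a\partial_bu|\le C\sqrt n,\qquad|D'|\le2\sqrt{nD}.$$

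Hence $V$ and $\partial_aV$ have mean absolute value at most $C/\sqrt D$. For $\partial_bV$ and $\partial_a\partial_bV$ the bound is $C\sqrt n/D$. By (4.4), $\int\sqrt n\,D^{-1}db\le C(n\Delta^2)^{-1/2}$. Thus $\mathbf E\sup_\Theta|V|\to0$.

Consequently, with probability tending to one,

$$T\ge u^\top Qu-o(D)\quad\text{uniformly over }\Theta\text{ and }\Psi_0. \tag{4.9}$$

*Step 4: rejection.* Assume that $\Omega$ and (4.9) hold. Let $b$ pass the screen, take $a$ from Lemma 4.3, and choose $\psi$ as in (4.7). Let $\delta$ be small and fixed. The constants multiplying $\delta$ below do not depend on it.

Since $|u_i-\kappa d_i|\le Cd_i^2$, Lemma 4.3 gives $|u-\kappa d|\le C\delta\sqrt D+C_{\delta,\vartheta}$. As $d\in\mathcal F(s',L)$, (4.2) and (4.9) yield

$$T\ge\kappa^2(D-n\beta\lambda/J)-C\delta D-o(D). \tag{4.10}$$

The function $\psi^2$ is Lipschitz and has bounded variation. By Lemma 4.3, the event $\Omega$ at level $0$, and (4.7),

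$$\|z\|_n^2\le\mathbf E\psi^2(\xi_1+a)+C\delta+o(1)\le2\kappa-J\le\kappa^2/J,$$

where the expectation is taken with $a$ held fixed.

Apply Proposition 5.1 with $p=\alpha_{km}\ge c/(m\log^2(m+1))$. By (4.6), $1/p\le C\log^2R$ and $\sqrt{\log(3/p)}\le(1+\eta)\sqrt{\ell_n}+C$. The quantile bound in that proposition is therefore at most

$$2(1+\eta)\frac{\kappa^2}J\sqrt{\ell_nN}+o(D).$$

By (4.4), (4.5) and (4.10), $T$ exceeds this by at least

$$\kappa^2D\Bigl(1-\frac{(1+\eta)^4}{1+\epsilon}\Bigr)-C\delta D-o(D),$$

which is positive for small $\delta$. Thus $p_{km}(b)\le\alpha_{km}$, and no slope is retained. We conclude that $\limsup\mathbf P_f(\phi^*=0)\le2\vartheta$, and $\vartheta$ is arbitrary. □

### 4.5. Proof of Theorem 3.3

We use Gaussian priors of Ermakov's type and a truncated second moment argument over many scales; compare Spokoiny (1996) and Ingster and Suslina (2003). An irregular design calls for two changes. We trim the prior variances, which avoids any assumption on the shape of the spectrum. We also make the random function vanish on a grid, which keeps it small where design points are scarce.

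**Lemma 4.4.** *Fix $0<c_*<\varkappa<1$. Let $s=s_n$ be such that $R=R_s(IL^2)$ satisfies $R/\ell_n^a\to\infty$ for every $a\ge0$. There is a centered Gaussian law $\nu$ on a finite-dimensional subspace of $H_s$ such that the covariance matrix $\Sigma$ of $(f(X_i))_{i\le n}$ satisfies*

$$I^2\operatorname{tr}\Sigma^2\le4\varkappa^2\ell_n,\quad\operatorname{tr}\Sigma\le R/I,\quad\|\Sigma\|\le C\ell_n/R,\quad\omega:=\operatorname{tr}\Sigma\cdot\max_i\Sigma_{ii}^{1/2}\to0. \tag{4.11}$$

*Moreover, $\nu(\mathcal G)\to1$, where*

$$\mathcal G=\Bigl\{f:\ \|f\|_{(s)}\le L,\ \ \Delta_n^2(f)\ge c_*\rho_n^2(s,L,I),\ \ \sum_i|f_i|^3\le\sqrt\omega\Bigr\}.$$

*Proof.* Put $\beta=IL^2$ and $K=\lceil R\rceil$. Let $H'\subset H_s$ consist of the functions that vanish at $j/K$, $j=1,\dots,K$, and are orthogonal to $1$ and $x$ in $\mathbb R^n$.

Let $t_k'$ be the positive eigenvalues of the form $\|\cdot\|_n^2$ on $H'$. Choose eigenfunctions $h_k$ that are orthonormal for $\|\cdot\|_n$. Then the functions $\sqrt{t_k'}\,h_k$ are orthonormal in $H'$, so (2.1) gives

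$$\sum_kt_k'h_k(x)^2\le CK^{-2\gamma}. \tag{4.12}$$

Define $N'(\lambda)$ and $R'$ from the $t_k'$ in the same way as $N_s(\lambda)$ and $R$. Interlacing gives $N_s-K-2\le N'\le N_s$. Hence $R-2\sqrt{\ell_n(K+2)}\le R'\le R$, and $R'\sim R$.

The number $2\sqrt{\ell_nN'(\lambda)}$ is the maximum of $\sum v_k(1-\lambda/t_k')$ over $v_k\ge0$ with $\sum v_k^2\le4\ell_n$. By the minimax theorem,

$$R'=\max\Bigl\{\sum v_k:\ v_k\ge0,\ \sum v_k^2\le4\ell_n,\ \sum v_k/t_k'\le n\beta\Bigr\}.$$

Take a maximizer, and choose $\delta>0$ with $\varkappa(1-3\delta)>c_*$. Replace $v_k$ by zero if $v_k>4\ell_n/(\delta R)$ or if $t_k'<\delta R/(n\beta)$. By the two constraints, each of these deletions removes at most $\delta R$ from $\sum v_k$. Afterwards,

$$(1-3\delta)R\le\sum v_k\le R,\qquad v_k\le C\ell_n/R,\qquad v_k/t_k'\le Cn\ell_n/R^2 .$$

Let $\nu$ be the law of $f=\sum_k\{\varkappa v_k/(nI)\}^{1/2}g_kh_k$, where the $g_k$ are independent standard normal variables. The eigenvalues of $\Sigma$ are the numbers $\varkappa v_k/I$ and zeros, which gives the first three bounds in (4.11). By (4.12), $\Sigma_{ii}\le C\ell_nR^{-2-2\gamma}$, so $\omega\le C\sqrt{\ell_n}\,R^{-\gamma}\to0$.

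The variable $\|f\|_{(s)}^2$ has mean at most $\varkappa L^2$. The variable $\Delta_n^2(f)/\rho_n^2=nI\|f\|_n^2/R$ has mean at least $\varkappa(1-3\delta)$. Both have variance $O(\ell_n/R^2)$. Finally, $\mathbf E\sum|f_i|^3\le C\omega$. The Chebyshev and Markov inequalities give $\nu(\mathcal G)\to1$. □

In Steps 1–3, $P$ is regular and $P_n=P$.

*Step 1: likelihood ratios.* Put $S=-(\log p)'$. Integrating the inequality $p(y-t)\ge p(y)e^{tS(y)-Ct^2}$ gives $\mathbf Ee^{tS(\xi_1)}\le e^{Ct^2}$. We may therefore expand $l_t=p(\xi_1-t)/p(\xi_1)$ in $t$ under the expectation. From $\mathbf El_t=1$ we get $\mathbf ES(\xi_1)=0$ and $\mathbf ES'(\xi_1)=\mathbf ES^2(\xi_1)=I$. We also get $\mathbf E(l_t-1-tS(\xi_1))^2\le Ct^4$ for $|t|\le1$. Hence

$$\mathbf E\,l_tl_{t'}=1+\mathbf E(l_t-1)(l_{t'}-1)\le\exp\{Itt'+C|t|^3+C|t'|^3\},\qquad|t|,|t'|\le1 .$$

Let $\mathcal L_f=d\mathbf P_f/d\mathbf P_0$. Take two priors from Lemma 4.4 with $I^2\operatorname{tr}\Sigma\Sigma'\le1/2$. The last bound and a Gaussian integral give

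$$\begin{aligned}\int_{\mathcal G}\int_{\mathcal G'}\mathbf E_0\mathcal L_f\mathcal L_{f'}\,d\nu'\,d\nu&\le e^{o(1)}\det\bigl(1-I^2\Sigma^{1/2}\Sigma'\Sigma^{1/2}\bigr)^{-1/2}\\&\le\exp\{I^2\operatorname{tr}\Sigma\Sigma'+o(1)\}.\end{aligned} \tag{4.13}$$

Suppose that $Z\ge0$ is bounded above by an average of likelihood ratios of alternatives. Then the sum of the two error probabilities of any test is at least

$$\mathbf E_0\{\phi+Z(1-\phi)\}\ge1-\mathbf E_0|Z-1|. \tag{4.14}$$

In case (b), $\ell_n$ is bounded and $R\to\infty$, so Lemma 4.4 applies to any $s$. Take $\varkappa$ small, $c_*=\varkappa/2$ and $Z=\int_{\mathcal G}\mathcal L_f\,d\nu$. Then $\mathbf E_0Z\to1$, and (4.13) gives $\limsup\mathbf E_0(Z-1)^2\le e^{C\varkappa^2}-1$. Letting $\varkappa\to0$ proves the claim in this case.

*Step 2: truncation.* Now assume (a), so that $\ell_n\to\infty$. Fix $\limsup c_n<c_*<\varkappa<1$ and a prior from Lemma 4.4. Put $\mathbf S=(S(Y_i))_{i\le n}$, $W=\Sigma(1+I\Sigma)^{-1}$ and

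$$\Lambda=\log\int e^{f^\top\mathbf S-I|f|^2/2}\,d\nu(f)=\tfrac12\mathbf S^\top W\mathbf S-\tfrac12\log\det(1+I\Sigma).$$

Under $\mathbf P_f$, Taylor's formula gives

$$\log\mathcal L_f=f^\top\mathbf S-\tfrac12\sum f_i^2S'(\xi_i)+O\Bigl(\sum|f_i|^3\Bigr).$$

The middle sum has mean $I|f|^2$ and variance $O(\sum f_i^4)$. So the event

$$B_f=\{\log\mathcal L_f\le f^\top\mathbf S-I|f|^2/2+1\}$$

has $\mathbf P_f$-probability tending to one, uniformly over $f\in\mathcal G$.

We next bound $\Lambda$ when $f$ is drawn from $\nu$ and $Y=f+\xi$. Write $\mathbf S=\zeta+\chi$, where

$$\zeta_i=S(\xi_i)+If_i,\qquad\chi_i=(S'(\xi_i)-I)f_i+O(f_i^2).$$

The covariance matrix of $\zeta$ is $I(1+I\Sigma)$, so $\mathbf E\,\zeta^\top W\zeta=I\operatorname{tr}\Sigma$. Split $\zeta^\top W\zeta$ into the form in $(S(\xi_i))$, the form in $f$ and the cross term. Since $\|\Sigma\|\le1$, each has variance at most $C\operatorname{tr}W^2\le C\ell_n$.

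Since $0\le W\le\Sigma$, we also have $\mathbf E\,\chi^\top W\chi\le C\sum_i\Sigma_{ii}^2\le C\operatorname{tr}\Sigma\,\max_i\Sigma_{ii}$. By the Cauchy–Schwarz inequality,

$$\mathbf E|\mathbf S^\top W\mathbf S-\zeta^\top W\zeta|\le C\omega\to0 .$$

Finally,

$$\tfrac12I\operatorname{tr}\Sigma-\tfrac12\log\det(1+I\Sigma)\le\tfrac14I^2\operatorname{tr}\Sigma^2\le\varkappa^2\ell_n .$$

As $\varkappa^2<\varkappa$, it follows that $\Lambda\le\varkappa\ell_n$ with probability tending to one. Therefore

$$Z=\mathbf 1\{\Lambda\le\varkappa\ell_n\}\int_{\mathcal G}\mathcal L_f\mathbf 1_{B_f}\,d\nu\quad\text{satisfies}\quad\mathbf E_0Z\to1,\qquad0\le Z\le e^{1+\varkappa\ell_n}. \tag{4.15}$$

*Step 3: many scales.* Let $\beta=IL^2$ and $M=\lfloor e^{\ell_n}/\ell_n\rfloor$. By (2.3), $\log\{R_{s_1}(\beta)/R_{s_2}(\beta)\}\sim e^{\ell_n}$, whereas $M\log\ell_n=o(e^{\ell_n})$. By continuity there are $s^{(1)},\dots,s^{(M)}\in[s_1,s_2]$ with

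$$R_{s^{(m)}}(\beta)=\ell_n^{-2m}R_{s_1}(\beta)\ge\exp(e^{\ell_n}/2).$$

Lemma 4.4 and (4.15) hold along any sequence of these points, hence uniformly in $m$. Let $\Sigma_m$ and $Z_m$ be the resulting objects. For $m<m'$, (4.11) gives

$$\operatorname{tr}\Sigma_m\Sigma_{m'}\le\|\Sigma_m\|\operatorname{tr}\Sigma_{m'}\le C/\ell_n .$$

So $\mathbf E_0Z_mZ_{m'}\le1+o(1)$ by (4.13). The average $\bar Z$ of the $Z_m$ therefore satisfies $\mathbf E_0\bar Z\to1$ and

$$\mathbf E_0\bar Z^2\le1+o(1)+e^{1+\varkappa\ell_n}/M=1+o(1).$$

Now (4.14) proves case (a) for regular $P$.

*Step 4: general $P$.* Let $P^h$ be the convolution of $P$ with the logistic law of scale $h$. Each derivative of the logistic density is bounded by a multiple of that density. The density of $P^h$ inherits this property, so $P^h$ is regular.

By (2.4), $I$ is convex and shift invariant, whence $I(P^h)\le I(P)$. Thus $\mathcal A_n(c_n,I(P^h))\subset\mathcal A_n(c_n,I(P))$, and the stated limit holds with errors from $P^h$ for each fixed $h$. It then holds with $P_n=P^{h_n}$ if $h_n\to0$ slowly enough. Since $P$ has a density, $P_n\to P$ in total variation. □

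### 4.6. Proofs of the corollaries

*Proof of Corollary 3.1.* Lemma 4.1(i) gives $\rho_n^2\le CL^{2/(4s+1)}(\sqrt{\ell_n}/(nJ))^{4s/(4s+1)}$. Since $2s/(4s+1)>1/3$ and $\ell_n\le\log\log n$, we may apply Theorem 3.2 with $c_n=2(\log\log n/\ell_n)^{1/3}$. □

*Proof of Corollary 3.2.* For the equidistant design the sum in (3.1) vanishes. For an i.i.d. design its mean is $O(n^{-1/3})$, and moving one point changes its square root by $O(n^{-2/3})$. The bounded differences inequality and the Borel–Cantelli lemma give (3.1) almost surely. Condition (3.1) implies $\mu_n\to g\,dx$ weakly, hence (N).

We follow the trace method of Kac, Murdock and Szegő (1953). By passing to subsequences, assume that $s=s_n$ converges. Let $V=\lambda^{-1/(2s)}/(2\pi)$ satisfy $V\to\infty$ and $V=o(n^{2/3})$. Put $\Phi(t)=(1-1/t)^2$ for $t\ge1$ and $\Phi(t)=0$ otherwise, so that $N_s(\lambda)=\operatorname{tr}\Phi(G_s/\lambda)$. The function $\Phi$ is monotone, Lipschitz and bounded by $1$.

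Restrict the series (2.2) to $\delta V\le|k|\le V/\delta$. The rank and trace bounds in the proof of Lemma 4.1 show that this changes $\operatorname{tr}\Phi(G_s/\lambda)$ by at most $C(\delta+\delta^{2s-1})V$. After division by $\lambda$, the restricted matrix has the same nonzero eigenvalues as

$$\mathcal T=\bigl(|k/V|^{-s}\,\hat\mu_n(k-l)\,|l/V|^{-s}\bigr)_{\delta V\le|k|,|l|\le V/\delta}.$$

Replace $\hat\mu_n$ by $\hat g_0$, where $g_0$ is a real trigonometric polynomial, and call the result $\mathcal T_0$. By (3.1),

$$\|\mathcal T-\mathcal T_0\|_F\le C_\delta\sqrt V\,(\|g-g_0\|_2+o(1)).$$

By the Hoffman–Wielandt inequality, this changes $\operatorname{tr}\Phi$ by at most $C_\delta V(\|g-g_0\|_2+o(1))$.

The matrix $\mathcal T_0$ has bounded bandwidth and norm. Expanding the trace gives, for each integer $j\ge0$,

$$V^{-1}\operatorname{tr}\mathcal T_0^j=\int_0^1\int_{\delta\le|y|\le1/\delta}\bigl(g_0(x)|y|^{-2s}\bigr)^j\,dy\,dx+o(1).$$

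Approximate $\Phi$ by polynomials, let $g_0\to g$ in $L_2$, and then let $\delta\to0$. We obtain

$$N_s(\lambda)\sim V\int_0^1\!\int_{\mathbb R}\Phi\bigl(g(x)|y|^{-2s}\bigr)\,dy\,dx=\frac{8s^2\int_0^1g^{1/(2s)}}{\pi(2s+1)(4s+1)}\,\lambda^{-1/(2s)}. \tag{4.16}$$

For $1\le\ell\le\log\log n$, this formula applies when $\lambda\asymp(\sqrt\ell/n)^{4s/(4s+1)}$, because $s_1>1/2$. Values of $\lambda$ of larger order make the first term of $R_s(\beta,\ell)$ too large. Values of smaller order do the same to the second term, by monotonicity of $N_s$.

Thus $R_s(1,1)\asymp n^{1/(4s+1)}$ and $\ell_n\sim\log\log n$. Formula (3.2) follows from (4.16) and the identity

$$\min_{\lambda>0}\{\lambda L^2+a\lambda^{-1/(4s)}\}=(4s+1)L^{2/(4s+1)}\bigl(a/(4s)\bigr)^{4s/(4s+1)}.\qquad\square$$

*Proof of Corollary 3.3.* The measure $\mu_n$ is within a factor $2$ of the uniform measure on the $K$ sites, which implies (N). For the uniform measure, the nonzero eigenvalues are the sums of $|2\pi k|^{-2s}$ over the nonzero $k$ in each residue class modulo $K$.

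Hence $t_k(s)\asymp k^{-2s}$ for $k\le K$, and $t_k(s)=0$ for $k>K$. It follows that $N_s(\lambda)\asymp\min(K,\lambda^{-1/(2s)})$ for small $\lambda$. Minimizing over $\lambda$ gives both formulas. □

## 5. Appendix

We use the following Berry–Esseen bound, which follows from Götze and Tikhomirov (1999, Theorem 1) or from Shao and Zhang (2019, Theorem 3.1). Let $\varepsilon_1,\dots,\varepsilon_n$ be i.i.d. with mean zero and variance one, and let $A\neq0$ be symmetric with zero diagonal. Then, with an absolute constant $C$,

$$\sup_x\Bigl|\mathbf P\bigl(\varepsilon^\top A\varepsilon\le x\sqrt2\|A\|_F\bigr)-\mathbf P\bigl(\mathcal N(0,1)\le x\bigr)\Bigr|\le C\,\mathbf E\varepsilon_1^4\,\frac{\|A\|}{\|A\|_F}. \tag{5.1}$$

We pass to permutations by a coupling in the manner of Hájek (1961).

**Proposition 5.1.** *Let $n\ge4$. Let $Q$ be symmetric with $0\le Q\le1$, $Q\mathbf 1=0$ and $\operatorname{tr}Q^2\le N$, and let $A$ be its off-diagonal part. Let $z\in\mathbb R^n$ satisfy $\bar z=0$ and $\max_i|z_i|\le K$. For a uniform random permutation $\pi$ and $p\in(0,1)$, with probability at least $1-p$,*

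$$z_\pi^\top Az_\pi\le2\|z\|_n^2\sqrt{N\log(3/p)}+CK^2\bigl(p^{-3/2}+p^{-1/2}n^{-1/4}\sqrt N\bigr),$$

*where $C$ is an absolute constant.*

*Proof.* We may assume that $z$ is sorted increasingly. Let $z^*$ be a sorted i.i.d. sample of size $n$ from the empirical law of $z$, independent of $\pi$. Then $z_\pi^*$ has i.i.d. coordinates. Put $T=z_\pi^\top Az_\pi$ and $T^*=z_\pi^{*\top}Az_\pi^*$.

*The independent form.* The variable $T^*$ has mean zero and standard deviation

$$\varsigma=\sqrt2\,\|z\|_n^2\|A\|_F\le\|z\|_n^2\sqrt{2N}.$$

Since $\|A\|\le1$, the error in (5.1) is at most $C_0K^2/\varsigma$. If $\varsigma\ge3C_0K^2/p$, then $\mathbf P(T^*>\varsigma\sqrt{2\log(3/p)})\le2p/3$. Otherwise Chebyshev's inequality gives $\mathbf P(T^*>CK^2p^{-3/2})\le2p/3$.

By one more use of Chebyshev's inequality, it now suffices to prove

$$\mathbf E(T^*-T)^2\le CK^4Nn^{-1/2}. \tag{5.2}$$

*The coupling error.* Write $T^*-T=x_\pi^\top Ay_\pi$ with $x=z^*-z$ and $y=z^*+z$. If $F$ and $F^*$ are the empirical distribution functions of $z$ and $z^*$, then

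$$\mathbf E\|x\|_n^2\le2K\,\mathbf E\int|F^*-F|\le2K^2n^{-1/2}.$$

Expand

$$\mathbf E(T^*-T)^2=\sum_{i\ne j,\ k\ne l}A_{ij}A_{kl}\,\mathbf E\,x_{\pi(i)}y_{\pi(j)}x_{\pi(k)}y_{\pi(l)} .$$

The expectation depends only on the pattern of coincidences between $(i,j)$ and $(k,l)$.

There are six patterns with a coincidence. Since $A\mathbf 1=-(Q_{ii})_{i\le n}$, the sum of the coefficients in each is either $\|A\|_F^2$ or $\sum_iQ_{ii}^2-\|A\|_F^2$. It is thus at most $N$ in absolute value. The expectation is at most $4K^2\mathbf E\|x\|_n^2$ in absolute value. These patterns contribute at most $CK^4Nn^{-1/2}$.

For four distinct indices, the sum of the coefficients is at most $(\operatorname{tr}Q)^2+6N\le(n+6)N$ in absolute value. Put $\Xi=\sum_iz_i^*=\sum_ix_i=\sum_iy_i$. Inclusion–exclusion gives

$$\Bigl|\sum_{a,b,c,d\text{ distinct}}x_ay_bx_cy_d\Bigr|\le C(\Xi^4+nK^2\Xi^2+n^2K^4).$$

The right side has mean at most $Cn^2K^4$. So the expectation for this pattern is $O(K^4n^{-2})$, and its contribution is $O(K^4N/n)$. This proves (5.2). □

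## References

1. Baraud, Y., Huet, S. and Laurent, B. (2003). Adaptive tests of linear hypotheses by model selection. *Ann. Statist.* **31** 225–251.
2. Berger, R.L. and Boos, D.D. (1994). P values maximized over a confidence set for the nuisance parameter. *J. Amer. Statist. Assoc.* **89** 1012–1016.
3. Demmler, A. and Reinsch, C. (1975). Oscillation matrices with spline smoothing. *Numer. Math.* **24** 375–382.
4. Ermakov, M.S. (1990). Minimax detection of a signal in a white Gaussian noise. *Theory Probab. Appl.* **35** 667–679.
5. Eubank, R.L. and Speckman, P. (1990). Curve fitting by polynomial-trigonometric regression. *Biometrika* **77** 1–9.
6. Gayraud, G. and Pouet, C. (2005). Adaptive minimax testing in the discrete regression scheme. *Probab. Theory Related Fields* **133** 531–558.
7. Götze, F. and Tikhomirov, A.N. (1999). Asymptotic distribution of quadratic forms. *Ann. Probab.* **27** 1072–1098.
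8. Guan, L. (2024). A conformal test of linear models via permutation-augmented regressions. *Ann. Statist.* **52**; arXiv:2309.05482.
9. Guerre, E. and Lavergne, P. (2005). Data-driven rate-optimal specification testing in regression models. *Ann. Statist.* **33** 840–870.
10. Hájek, J. (1961). Some extensions of the Wald–Wolfowitz–Noether theorem. *Ann. Math. Statist.* **32** 506–523.
11. Horowitz, J.L. and Spokoiny, V. (2001). An adaptive, rate-optimal test of a parametric mean-regression model against a nonparametric alternative. *Econometrica* **69** 599–631.
12. Huber, P.J. (1981). *Robust Statistics.* Wiley, New York.
13. Inglot, T. and Ledwina, T. (2006). Data-driven score tests for homoscedastic linear regression model: asymptotic results. *Probab. Math. Statist.* **26** 41–61.
14. Ingster, Yu.I. and Sapatinas, T. (2009). Minimax goodness-of-fit testing in multivariate nonparametric regression. *Math. Methods Statist.* **18** 241–269.
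15. Ingster, Yu.I. and Suslina, I.A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York.
16. Ji, P. and Nussbaum, M. (2017). Sharp minimax adaptation over Sobolev ellipsoids in nonparametric testing. *Electron. J. Stat.* **11** 4515–4562.
17. Kac, M., Murdock, W.L. and Szegő, G. (1953). On the eigen-values of certain Hermitian forms. *J. Rational Mech. Anal.* **2** 767–800.
18. Lei, L. and Bickel, P.J. (2021). An assumption-free exact test for fixed-design linear models with exchangeable errors. *Biometrika* **108** 397–412.
19. Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18** 1269–1283.
20. Rohde, A. (2008). Adaptive goodness-of-fit tests based on signed ranks. *Ann. Statist.* **36** 1346–1374.
21. Shao, Q.-M. and Zhang, Z.-S. (2019). Berry–Esseen bounds of normal and nonnormal approximation for unbounded exchangeable pairs. *Ann. Probab.* **47** 61–108.
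22. Spokoiny, V. (1996). Adaptive hypothesis testing using wavelets. *Ann. Statist.* **24** 2477–2498.
23. Spokoiny, V. (1999). Data-driven testing the fit of linear models. Manuscript of 8 October 1999, Weierstrass Institute, Berlin.
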